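# Minimally Factorizing Provenance Polynomials of Self-join Free Conjunctive Queries: A Short Proof of NP-Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Makhija and Gatterbauer that minimally factorizing the provenance of self-join-free conjunctive queries is NP-complete. Here a factorization is a formula that expands to exactly the witnesses, without absorption. One observation about gates puts the problem in NP for every query. It also shows that an optimum is reached by assigning a minimal variable elimination order to each witness. One rank bound gives hardness for every query with a *clean triad*, including the triangle, the 3-star and the co-deactivated triangle. The hardness holds even if all equivalent monotone formulas are allowed.

Two counterexamples explain our hypotheses. The original claim that *every* active or co-deactivated triad is hard is false unless P = NP. The characterization by elimination orders is false if absorption is allowed, and we leave membership in NP open for that variant.

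## 1 Introduction

Why is it NP-complete to write the provenance of a query with as few tuple occurrences as possible? Makhija and Gatterbauer [9] answer this in two steps. They first translate factorization trees into forests of variable elimination orders (VEOs) and back, repair the trees on which the translation fails, and use query dissociation to pass to minimal VEOs. This gives an exact integer linear program (ILP) and membership in NP. They then prove hardness by counting repetitions in gadgets. We know of no other proof, and give a more direct one.

**Main Theorem.** *Let $Q$ be a self-join-free conjunctive query, and let factorizations be taken without absorption (Definition 3.1).*

- *(a) The decision problem $\mathtt{FACT}(Q)$ is in NP.*
- *(b) On every database, a shortest factorization is obtained by assigning a minimal VEO to each witness and merging common prefixes.*
- *(c) If $Q$ has a clean triad (Definition 5.1), then $\mathtt{FACT}(Q)$ is NP-complete. It remains NP-hard if all equivalent monotone formulas are allowed.*

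This statement differs from the wording of [9] in two places, and neither difference can simply be removed.

1) That paper speaks of equivalent formulas, while identifying provenance formulas with polynomials. Part (b) is false for Boolean equivalence, so we use the polynomial reading. We do not prove (a) for Boolean equivalence.

2) That paper asserts (c) for all active and all co-deactivated triads. Both assertions are false in both readings, unless P = NP. Clean triads cover every query on which its gadget has the intended witnesses.

**Contributions & Outline.** Section 2 credits the ideas we use, and Section 3 fixes the definitions. ① Section 4 derives (a) and (b) from a three-line lemma. Part (a) needs no VEOs, and (b) needs no reversible translation, repair step or dissociation. ② Section 5 proves (c) with one explicit database and one rank bound. ③ Section 6 gives the two counterexamples. We do not revisit the tractability results of [9].

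**Appendix.** Appendices A and B contain the complete proof of the Main Theorem. The only outside result they use is the NP-hardness of vertex cover [7]. Appendix C verifies the counterexamples.

## 2 Related Work

**Monotone Arithmetic Formulas.** Without cancellation, every monomial at a gate extends to a monomial of the output. This standard observation, used by Jerrum and Snir [4], is the content of Lemma 4.1. Komarath, Pandey and Rahul [8] turn parse trees into elimination trees, and Olteanu and Závodný [10] bound the size of factorized query results. Their bounds are asymptotic. We need an exact count on every instance, which we get by choosing minimal cuts consistently across parse trees.

**Boolean Factorization.** Minimizing general Boolean formulas is $\Sigma_2^p$-complete under Turing reductions [1]. Our lower bound uses the game of Karchmer and Wigderson [6] and Razborov's rank method [12]. The closest result is Jukna's bound for quadratic functions of graphs without triangles and 4-cycles [5, Chapter 7], whose matrix also tests edges against vertices and edges. We take a separate rank for each variable, and this makes the bound exact for our functions.

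**Minimal Query Plans.** The description of minimal plans by recursive minimal cuts is due to Gatterbauer and Suciu [3]. The idea of choosing a separate plan for each witness is from [9].

**Resilience and Hardness Gadgets.** Triads come from Freire et al. [2], as does the idea of simulating the triangle query by distributing three coordinates over the variables. The gadget with three witnesses per edge is that of [9]. We view it as Poljak's double subdivision [11].

## 3 Formal Setup

### 3.1 Standard database notations

As in [9], $Q$ is a fixed, connected, self-join-free Boolean conjunctive query without constants. Its $m$ atoms have distinct nonempty variable sets. A tuple of an atom $R$ is a valuation of $\mathrm{var}(R)$.

A *witness* over a database $D$ is a valuation of $\mathrm{var}(Q)$ whose restriction to each atom is in $D$. We identify it with the product of these $m$ tuples. The set $W$ of witnesses is computable in polynomial time, and we assume it is nonempty. The *provenance* is the sum of the witnesses.

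### 3.2 Minimal factorization

A *formula* is a binary tree with gates $+$ and $\times$ and with tuples at the leaves. Its *length* is its number of leaves. The *expansion* of a node is the set of monomials obtained by multiplying out its subformula.

**Definition 3.1 (FACT).** A *factorization* is a formula whose expansion is $W$. Its minimum length is $\mathtt{minFACT}(Q,D)$. Given $D$ and $k$, the problem $\mathtt{FACT}(Q)$ asks whether $\mathtt{minFACT}(Q,D)\le k$.

We write $\mathtt{minFACT}^{\mathbb B}$ and $\mathtt{FACT}^{\mathbb B}$ for the variant that reads $+,\times$ as $\vee,\wedge$ and admits every monotone formula equivalent to the provenance. This variant may use absorption, $a\vee ab=a$. Clearly $\mathtt{minFACT}^{\mathbb B}\le\mathtt{minFACT}$.

## 4 Search Space for minFACT

**Factorizations.** Everything in this section follows from one fact.

**Lemma 4.1 (Gates).** *Let $g$ be a node of a factorization.*

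1. *Its expansion has at most $|W|$ monomials.*
2. *There is a set $A(g)$ of atoms such that each of these monomials consists of one tuple from each atom in $A(g)$.*
3. *These monomials agree on every variable that occurs both in an atom of $A(g)$ and in an atom outside it.*

By the first item, a factorization can be checked by multiplying it out.

**Theorem 4.2 (Membership).** *$\mathtt{FACT}(Q)$ is in NP.*

**Minimal Variable Elimination Orders.** Let $K$ be a set of variables, thought of as already fixed. The *$K$-components* of a set of atoms are its connected components, where two atoms are adjacent if they share a variable outside $K$. A *subproblem* is a pair $(B,K)$ in which $B$ is a set of atoms forming one $K$-component. It is *finished* if $\mathrm{var}(B)\subseteq K$, in which case $B$ is a single atom.

A *cut* of an unfinished subproblem with $|B|\ge2$ is a set $C\subseteq\mathrm{var}(B)\setminus K$ such that $B$ has at least two $(K\cup C)$-components. For $|B|=1$, the only cut is $\mathrm{var}(B)\setminus K$. The *parts* of $C$ are the subproblems $(B',K\cup C)$, where $B'$ ranges over the $(K\cup C)$-components of $B$.

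**Definition 4.3 (Plans).** A finished subproblem has the empty plan. A *plan* for any other subproblem is a tree whose root is an inclusion-minimal cut, with a plan for each part below it. The plans for $(Q,\emptyset)$ form the set $\mathtt{mveo}(Q)$.

These are the minimal VEOs of [9]; Appendix A.4 checks that the definitions agree. The *table prefix* $v^R$ of a plan $v$ is the sequence of cuts of the subproblems containing $R$. Its *instance* $v^R\langle w\rangle$ annotates these cuts with the values of a witness $w$.

**Example 1 (3-chain).** The query $R(x,y),S(y,z),T(z,u)$ has the minimal cuts $\{y\}$ and $\{z\}$. Its plans are $y\leftarrow(x,\,z\leftarrow u)$ and $z\leftarrow(u,\,y\leftarrow x)$. In the first, the table prefix of $T$ is $y\leftarrow z\leftarrow u$.

For an assignment $\sigma:W\to\mathtt{mveo}(Q)$, put
$$\mathrm{cost}(\sigma)=\bigl|\{(R,\ \sigma(w)^R\langle w\rangle): w\in W,\ R\text{ an atom of }Q\}\bigr|.$$
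This is the objective of the ILP in [9], which selects a plan for each witness and pays for each resulting prefix instance once per table.

**Theorem 4.4 (minFACT with minimal VEOs).** *Every assignment $\sigma$ yields a factorization of length $\mathrm{cost}(\sigma)$, and $\mathtt{minFACT}(Q,D)=\min_\sigma\mathrm{cost}(\sigma)$.*

*Proof Intuition.* Follow a witness through a factorization. Whenever a product gate splits the current subproblem, choose the first minimal cut among the variables shared by the two sides. The gate determines both the cut and its values. Hence each leaf accounts for at most one prefix instance.

## 5 Hard Queries for minFACT

**Queries with Clean Triads.** Call a set of variables *connected* if it induces a connected subgraph of the graph that joins variables occurring in a common atom. Atoms $R_1,R_2,R_3$ form a *triad* if there are connected sets $V_1,V_2,V_3$ such that $R_i$ meets $V_j$ exactly when $i\ne j$. This restates the usual definition: $V_i$ supplies a path between the other two atoms that avoids the variables of $R_i$.

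**Definition 5.1 (Clean triad).** A triad is *clean* if the sets $V_i$ can be chosen so that every other atom meets all three of them or none.

**Example 2 (Clean triads).** In each of these hard queries from [9], the atoms $R,S,T$ form a clean triad.

| Query | Atoms | The sets $V_i$ |
|---|---|---|
| Triangle | $R(x,y),S(y,z),T(z,x)$ | $\{z\},\{x\},\{y\}$ |
| 3-star | $R(x),S(y),T(z),P(x,y,z)$ | $\{y,z\},\{x,z\},\{x,y\}$ |
| Co-deactivated triangle | $A(w),R(w,x,y),S(w,y,z),T(w,z,x)$ | $\{z\},\{x\},\{y\}$ |

**Star Formulas.** Let $H$ be a *linear hypergraph*: a family of nonempty vertex sets, called edges, any two of which share at most one vertex. Give each edge $e$ a private variable $p_e$, and put
$$f_H=\sum_{e\in H}p_e\prod_{v\in e}v .$$
A *rooting* $\rho$ chooses a vertex $\rho(e)\in e$ for each edge. Factoring out the roots gives the *star formula*
$$\sum_{v\in\rho(H)}v\cdot\Bigl(\sum_{e:\,\rho(e)=v}p_e\prod_{u\in e\setminus\{v\}}u\Bigr).$$
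It contains each $p_e$ once. It contains the vertex $v$ exactly
$$n_\rho(v)=|\{e\ni v:\rho(e)\ne v\}|+[v\in\rho(H)]$$
times, where the bracket is 1 if its condition holds and 0 otherwise.

**Lemma 5.2 (Star formulas are optimal).** *Let $H$ be a linear hypergraph. For every monotone Boolean formula for $f_H$, possibly with constants, there is a rooting $\rho$ such that each vertex $v$ occurs in the formula at least $n_\rho(v)$ times.*

If $H$ is a graph, then $\sum_v n_\rho(v)=|H|+|\rho(H)|$. The roots form a vertex cover, and every vertex cover contains the roots of some rooting. Writing $\tau$ for the vertex cover number, we get
$$\min_\rho\sum_v n_\rho(v)=|H|+\tau(H).\tag{1}$$

**Theorem 5.3 (Clean triads are hard).** *If $Q$ has a clean triad, then $\mathtt{FACT}(Q)$ is NP-complete and $\mathtt{FACT}^{\mathbb B}(Q)$ is NP-hard.*

*Proof Intuition.* Given a graph, take the triples $(c,d,e)$ in which $c\le d$ are endpoints of the edge $e$. Store coordinate $i$ in the variables of $V_i$. Connectivity rules out unintended witnesses, and (1) applies to the graph with every edge subdivided twice.

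## 6 Limits of the Main Theorem

**Active Triads.** An atom *dominates* another if its variable set is a proper subset of the other's. In [9], a triad is *active* if none of its atoms is dominated. It is *co-deactivated* if its three atoms have the same nonempty set of dominating atoms.

In both cases, the sets $V_i=\mathrm{var}(Q)\setminus\mathrm{var}(R_i)$ meet all requirements for a clean triad except possibly connectivity. The gadget of [9] needs this connectivity too. For each $i$, its construction has two witnesses that agree exactly on $\mathrm{var}(R_i)$. If $V_i$ is disconnected, we can follow one of them on one component and the other on the rest. This produces a witness that the gadget does not account for. No other reduction can close the gap unless P = NP.

**Proposition 6.1 (An easy active triad).** *The query*
$$R(x,y),\ S(y,z),\ T(z,x),\ P(x,y,z),\ U(z,x,u)$$
*has the active triad $R,S,T$. Yet its optima $\mathtt{minFACT}$ and $\mathtt{minFACT}^{\mathbb B}$ are equal and computable in polynomial time. They remain so if we add a variable $w$ to every atom and add the atom $A(w)$, which makes the triad co-deactivated.*

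**Absorption.** Theorem 4.4, and with it the exactness of the ILP, does not extend to Boolean equivalence.

**Proposition 6.2 (Absorption can help).** *The 4-chain query $P(u,x),R(x,y),S(y,z),T(z,v)$ has a database with $\mathtt{minFACT}^{\mathbb B}\le40$ and $\mathtt{minFACT}\ge41$.*

## 7 Conclusion

For factorizations without absorption, membership in NP and the reduction to minimal VEOs both follow by fixing the context of a gate. Hardness for clean triads follows from the optimality of star formulas. We leave open which other triads are hard, and whether $\mathtt{FACT}^{\mathbb B}(Q)$ is in NP for every $Q$.

## A Proofs for Section 4: Search Space

### A.1 Proof of Lemma 4.1

At each product gate above $g$, fix one monomial of the child that does not lead to $g$. Let $c$ be the product of these monomials. Then $c\mu$ is a witness for every monomial $\mu$ of $g$. Distinct $\mu$ give distinct witnesses, each $\mu$ supplies exactly the atoms missing from $c$, and each agrees with $c$ on their common variables. ∎

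### A.2 Proof of Theorem 4.2

The sum of the witnesses has length $m|W|$, so it suffices to guess a formula of length at most $\min(k,m|W|)$. Expand it from the leaves up, and reject as soon as a node has more than $|W|$ monomials. Accept if the root has expansion $W$. This takes polynomial time, and by Lemma 4.1 it rejects no factorization. ∎

### A.3 Proof of Theorem 4.4

**From an assignment to a factorization.** Suppose the annotated plan of some witness reaches a subproblem with atom set $B$ along the sequence $\pi$ of annotated cuts. If the subproblem is finished and $B=\{R\}$, let $F(B,\pi)$ be the $R$-tuple specified by $\pi$. Otherwise, put
$$F(B,\pi)=\sum_\gamma\ \prod_{B'}F(B',\pi\gamma).$$
Here $\gamma$ ranges over the distinct annotated cuts chosen next by the witnesses that reach $(B,\pi)$, and $B'$ ranges over the parts of that cut.

Different parts share only variables fixed by $\pi\gamma$. By induction, each monomial of $F(B,\pi)$ therefore has one tuple per atom of $B$, and these tuples agree with each other and with $\pi$. So every monomial of $F(Q,\emptyset)$ is a witness. Each witness $w$ appears, by following $\sigma(w)$.

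The leaves correspond to the pairs $(R,\pi)$ counted by $\mathrm{cost}(\sigma)$. Each pair occurs once, because it determines the path from the root.

**From a factorization to an assignment.** For each witness $w$, fix a *parse tree*. That is, starting from the root, keep one child of each sum and both children of each product, so that the kept leaves multiply to $w$. Let $\ell(w,R)$ be its leaf for the atom $R$. Also fix a linear order on sets of variables.

Define $\sigma(w)$ from the top down. A choice arises only at a subproblem $(B,K)$ with $|B|\ge2$. Let $g$ be the lowest common ancestor of the leaves $\ell(w,R)$ with $R\in B$. It is a product gate, and its children $g_1,g_2$ split $B$ into the nonempty sets $B_i=B\cap A(g_i)$. Hence
$$\bigl(\mathrm{var}(B_1)\cap\mathrm{var}(B_2)\bigr)\setminus K$$
is a cut. Choose the first minimal cut $C$ contained in it.

We claim that the leaf $\ell=\ell(w,R)$ alone determines $\sigma(w)^R\langle w\rangle$. Follow the subproblems containing $R$, starting from $(Q,\emptyset)$.

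- If $|B|\ge2$, then $g$ is the lowest ancestor of $\ell$ with $B\subseteq A(g)$. So $\ell$ and $(B,K)$ determine $g$, the cut $C$, and the next subproblem. Every variable of $C$ occurs both inside and outside $A(g_1)$, so Lemma 4.1 determines its value.
- If $B=\{R\}$, any remaining cut is forced, and its values are those of the tuple at $\ell$.

This proves the claim. Thus $\mathrm{cost}(\sigma)$ is at most the number of leaves. ∎

### A.4 Details about minimal VEOs

This subsection only matches Definition 4.3 with the terminology of [9]. There, a VEO is a rooted tree whose nodes partition the variables, with the variables of each atom on one path from the root. The shortest such path is the atom's table prefix. VEOs stand for query plans whose joins have at least two inputs, so a node with one child is merged with it unless a table prefix ends at that node. Minimality refers to the order in which $v'\preceq v$ if $\mathrm{var}(v'^R)\subseteq\mathrm{var}(v^R)$ for all $R$.

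Extend these notions to subproblems by deleting $K$. Every plan is a VEO. The root of every VEO is a cut, since either a table prefix ends there or it has at least two children. Two inductions on the number of variables show that the plans are exactly the minimal VEOs.

*Every VEO $v$ has a plan $p\preceq v$.* Choose a minimal cut inside the root of $v$. For each unfinished part, restrict $v$ to the unfixed variables of that part, drop empty nodes, and merge as above. The result is one tree because the part is connected, and no table prefix has gained variables. Apply induction.

*If $p$ is a plan and $v\preceq p$, then $v=p$.* This is clear for one atom. Otherwise, let $C$ be the root of $p$. Atoms in different parts have only $C$ in common in their table prefixes in $p$, and hence at most $C$ in $v$. So the root of $v$ is a cut inside $C$, and equals $C$ by minimality. Each unfinished part lies below one child of this root because it is connected. No two parts lie below the same child, since their prefixes share only $C$. Apply induction. ∎

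## B Proofs for Section 5: Hard Queries

### B.1 Proof of Lemma 5.2

For an edge $e$, let the input $a_e$ make exactly $p_e$ and the vertices of $e$ true. For a vertex set $Z$, let $b_Z$ make false exactly the vertices of $Z$ and the $p_e$ with $e\cap Z=\emptyset$. The formula accepts every $a_e$ and rejects every $b_Z$.

Given $e$ and $Z$, walk down from the root. At an $\vee$, take the first child that is true under $a_e$. At an $\wedge$, take the first child that is false under $b_Z$. Every visited node is true under $a_e$ and false under $b_Z$. So the walk ends at a variable $\lambda(e,Z)$, which lies in $e\cap Z$ whenever that set is nonempty. Define $\rho(e)=\lambda(e,e)$.

Fix a vertex $v$. Let $M$ be the real 0/1 matrix with a row for each edge $e\ni v$, a column for each $Z$, and entry 1 when $\lambda(e,Z)=v$. The walk reaches a given leaf exactly when $e$ makes the right choice at each $\vee$ above it and $Z$ makes the right choice at each $\wedge$ above it. Thus each leaf labeled $v$ contributes a matrix of rank at most one to $M$, and $v$ occurs at least $\mathrm{rank}\,M$ times.

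The column $Z=\{v\}$ is the all-ones vector. If $e\ni v$ and $\rho(e)\ne v$, the column $Z=e$ is all ones except in row $e$, since every other row meets $e$ only in $v$. So the column space contains the unit vector of each such $e$. If $v\in\rho(H)$, some row is not of this kind, and the all-ones vector is independent of these unit vectors. Hence $\mathrm{rank}\,M\ge n_\rho(v)$. ∎

### B.2 Proof of Theorem 5.3

We reduce from vertex cover. Let $G$ be a simple graph with ordered vertices and edge set $E\ne\emptyset$.

**The database.** Put
$$\Omega=\{(c,d,e): e\in E,\ c,d\in e,\ c\le d\}.$$
For a triple $\omega$, define the valuation $w_\omega(x)=(\omega_i)_{i:\,x\in V_i}$. Let $D$ consist of the restrictions of the valuations $w_\omega$, $\omega\in\Omega$, to the atoms. An atom's tuple records coordinate $i$ exactly when the atom meets $V_i$.

There are no other witnesses. Each tuple gives the same $i$-th coordinate to all its variables in $V_i$, and $V_i$ is connected. So every witness is $w_\omega$ for some triple $\omega=(c,d,e)$. Its three triad tuples force $d\in e$, $c\in e$ and $c\le d$. Hence $\omega\in\Omega$.

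**The provenance.** Name each triad tuple by the two coordinates it records. An edge $e=\{a,b\}$ with $a<b$ gives three witnesses:

| Witness | Two of its triad tuples | Third tuple, in no other witness |
|---|---|---|
| $(a,a,e)$ | $(a,a,\ast),\ (a,\ast,e)$ | $(\ast,a,e)$ |
| $(a,b,e)$ | $(a,\ast,e),\ (\ast,b,e)$ | $(a,b,\ast)$ |
| $(b,b,e)$ | $(\ast,b,e),\ (b,b,\ast)$ | $(b,\ast,e)$ |

The pairs in the middle column are the edges of a graph $H$, obtained from $G$ by subdividing each edge twice.

An atom meeting all three $V_i$ gives each witness another private tuple. An atom meeting none has one tuple, common to all witnesses; let $m_0$ be the number of these atoms. Since the triad is clean, there are no other atoms. So the provenance is the product of the $m_0$ common tuples with $f_H$, where each private variable is replaced by a product of $m-m_0-2$ private tuples.

**The length.** Every common or private tuple occurs in any equivalent monotone formula, because the function depends on it. Set all of them to true, except one private tuple per witness. This leaves a formula for $f_H$, so Lemma 5.2 and (1) give at least $|H|+\tau(H)$ occurrences of vertices. An optimal star formula gives a factorization meeting all these bounds. As $|H|=3|E|$,
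$$\mathtt{minFACT}(Q,D)=\mathtt{minFACT}^{\mathbb B}(Q,D)=m_0+3|E|(m-m_0-1)+\tau(H).$$

Finally, $\tau(H)=|E|+\tau(G)$. A cover of $G$ extends to $H$ with one inner vertex per subdivided edge. Conversely, a cover of $H$ contains an inner vertex of each subdivided edge, and contains both if it contains neither end. In that case, trade one of them for the adjacent end. The chosen ends then cover $G$.

So either optimum equals $\tau(G)$ plus a known quantity, and both problems are NP-hard. Theorem 4.2 completes the proof. ∎

## C Proofs for Section 6: Limits

### C.1 Proof of Proposition 6.1

Discard the tuples that are in no witness. For each $P$-tuple, form an edge from its $R$-, $S$- and $T$-tuples. Any two of these determine the $P$-tuple, so the edges form a linear hypergraph $H$.

The provenance is $f_H$, with the $P$-tuples as private variables and each $T$-tuple $t$ replaced by a block $t(u_1+\dots+u_k)$. Here the $u_i$ are the $U$-tuples joining $t$, so different blocks are disjoint. Give $t$ the weight $c(t)=k+1\ge2$, and give all other vertices weight 1.

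Take any equivalent monotone formula. In each block, keep a tuple with the fewest occurrences, and fix the others to constants so that the block equals the kept tuple. By Lemma 5.2, the original length is at least
$$|H|+\sum_v c(v)\,n_\rho(v)\tag{2}$$
for some rooting $\rho$. The star formula gives a factorization of this length. So both optima equal the minimum of (2). Two changes of rooting never increase (2):

- Suppose a $T$-tuple $t$ lies in $d\ge2$ edges, $j$ of which are rooted elsewhere. Root them at $t$. Then $n_\rho(t)$ drops by $\min(j,d-1)\ge j/2$, which saves at least $j$. The former roots have weight 1 and together cost at most $j$ more.
- Suppose $t$ lies in only one edge and is its root. Move the root to the $R$-tuple of that edge. No count increases.

So we may root every edge with a shared $T$-tuple at that tuple, and every other edge at its $R$- or $S$-tuple. For these rootings, (2) is a fixed number plus the number of distinct $R$- and $S$-roots. Minimizing this is bipartite vertex cover, which maximum matching solves in polynomial time.

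With the extra variable $w$, the provenance is $\sum_w a_wf_w$. The summands use disjoint tuples, and each $f_w$ is a provenance of the first query. Set $a_w$ to true and the tuples of the other summands to false. This shows that every formula spends at least the optimum of $f_w$ on the tuples of $f_w$. It also contains each $a_w$. So both optima are the sum, over $w$, of one plus the optimum of $f_w$. ∎

### C.2 Proof of Proposition 6.2

Take the following tuples, with $1\le i,j\le11$.

| Atom | Tuples |
|---|---|
| $P(u,x)$ | $a_i=(i,1),\quad q_1=(0,2)$ |
| $R(x,y)$ | $p=(1,1),\quad q_2=(2,1),\quad e_1=(1,2)$ |
| $S(y,z)$ | $r=(1,1),\quad s_1=(1,2),\quad e_2=(2,1)$ |
| $T(z,v)$ | $b_j=(1,j),\quad s_2=(2,0)$ |

Abbreviate $A=\sum a_i$, $B=\sum b_j$, $q=q_1q_2$, $s=s_1s_2$ and $e=e_1e_2$. The provenance is
$$ABe+ABpr+Aps+Bqr+qs.$$
As a Boolean function, it equals
$$(A+qr)\,(B+ps)\,\bigl(e+(p+q)(r+s)\bigr)+qs,$$
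which has length $14+14+8+4=40$. Indeed, the first two factors expand to $AB+Aps+Bqr+pqrs$. The last three of these terms imply the third factor, and $qs$ absorbs $pqrs$. Multiplying $AB$ by the third factor gives $ABe$, $ABpr$, and three terms absorbed by $Aps$, $Bqr$ and $qs$.

For the lower bound, take any assignment $\sigma$. Every plan has root $x$, $y$ or $z$.

If $a_i$ has only one prefix instance, all witnesses containing it have the same annotated root. They include $(x,y,z)=(1,1,2)$ and $(1,2,1)$, so the root is $x$. Likewise, if $b_j$ has only one prefix instance, the witnesses with $(2,1,1)$ and $(1,2,1)$ force the root $z$.

These cannot both hold, because $a_ieb_j$ is a witness. So either every $a_i$ or every $b_j$ is counted at least twice. With the eight remaining tuples, $\mathrm{cost}(\sigma)\ge33+8=41$. Theorem 4.4 gives $\mathtt{minFACT}\ge41$. ∎
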